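\documentclass[a4paper,12pt]{article}
\usepackage[round,comma]{natbib}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\argmax}{\mathop{\mathrm{argmax}}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\gbar}{\bar\gamma}
\newcommand{\rh}{\widehat r_n}

\title{A short proof of the oracle inequality for\\ single linkage clustering with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule

\begin{abstract}
\footnotesize\noindent
The OSL algorithm looks for $M$ groups in contaminated data by cutting the single linkage dendrogram where its $M$-th largest cluster is as large as possible. Klutchnikoff, Poterie and Rouvi\`ere proved that this cut is as good as the best fixed cut, up to an exponentially small term. We derive their oracle inequality from one count, one pigeonhole argument and the lower tail of the binomial distribution. The shorter proof gives a smaller remainder term and reaches the sharp threshold on the proportion of outliers. For groups of equal weights, this threshold is $1/(M+1)$, compared with $1/(2M+1)$ in the original statement. We also give a short proof of their explicit risk bound, with a corrected constant.

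\medskip
\noindent
{\bf Keywords:} Clustering, Oracle inequality, Outliers, Single linkage.\\
{\bf AMS Subject Classification:} 62G20, 62H30
\end{abstract}

\hrule

\section{Introduction}

A hierarchical clustering method returns a nested sequence of partitions, from which one partition has to be chosen. Single linkage is among the oldest of these methods. Its statistical behavior has been studied by \citet{har81} and, for mixtures with separated supports, by \citet{ari11} and \citet{akr15}. Outliers make the choice of a partition delicate, since they form small spurious clusters and build bridges between true ones. One remedy is to modify the hierarchy \citep{cd10,blg14}. Another is to take cluster sizes into account: \citet{mhl09} discard the small components of a neighborhood graph, and \citet{gag26} cuts a spanning tree subject to a minimal cluster size.

The OSL algorithm of \citet{kpr22}, hereafter KPR, is of the second kind and needs no size threshold. Given the number $M$ of groups, it selects the partition whose $M$-th largest cluster is the largest. The main result of KPR, their Theorem~4.1, is an oracle inequality for this rule.\footnote{All references to statements of KPR are to the arXiv version.} The only earlier proof we know is theirs, which goes through their Lemmas~3--5. It bounds each group size from above and from below, and compares the number of outliers with the smallest group. A computation with two tolerance parameters then bounds the ratio of the largest cluster to the $M$-th one. Finally, two separate arguments by contradiction show that the cut is neither too low nor too high.

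We keep two observations from Lemma~5 of KPR: the outliers are too few to form a selected cluster, and a true cluster is too small to contain two selected clusters. Our point is that both follow from a single inequality, obtained by \emph{counting the complement}: a true cluster and the unassigned points together occupy only what the other $M-1$ clusters leave. Lower bounds on the group sizes are therefore enough. The upper deviations, the separate control of the outliers, the ratio estimate and the second tolerance parameter all disappear, and one matching of clusters handles low and high cuts together. The complete proof, including the concentration bound, takes less than a page.

Sections~\ref{sec:framework} and~\ref{sec:osl} recall the model and the algorithm. Section~\ref{sec:main} states the oracle inequality and then, as a complement, an explicit risk bound. Section~\ref{sec:proofs} contains the proofs.

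\section{Mathematical framework}\label{sec:framework}

The setting of this section is that of KPR.

\subsection{Generative model}

The observations $X_1,\dotsc,X_n$ are independent points of $[0,1]^D$ with distribution
\[
\prob=\varepsilon\prob_0+(1-\varepsilon)\sum_{i=1}^M\gamma_i\prob_i,
\]
where $0\le\varepsilon<1$ and the positive weights $\gamma_i$ sum to one. The supports $S_1,\dotsc,S_M$ of $\prob_1,\dotsc,\prob_M$ are disjoint compact sets. The outlier distribution $\prob_0$ gives full mass to $S_0=[0,1]^D\setminus\bigcup_{i=1}^M S_i$. For $1\le i\le M$, the \emph{group} $G_i$ consists of the observations that fall in $S_i$. Observations are counted with multiplicity, so $|G_i|$ is binomial with parameters $n$ and $(1-\varepsilon)\gamma_i$. We write
\[
\gamma_*=\min_i\gamma_i,\qquad \gamma^*=\max_i\gamma_i,\qquad \gbar=\gamma_*-\gamma^*/2 .
\]

\subsection{Assumptions}

We keep the labels of KPR, whose oracle inequality is stated under two assumptions.
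\begin{description}
\item[(A1)] The sets $S_1,\dotsc,S_M$ are connected, and the smallest Euclidean distance $\delta$ between two of them is positive.
\item[(A6)] $\gbar>0$ and $\varepsilon<\gbar/(1+\gbar)$.
\end{description}
The next three are needed only for the explicit risk bound. Let $s_i$ and $\Delta_i$ be the Hausdorff dimension and the diameter of $S_i$, for $1\le i\le M$, and let $d=\max_i s_i$. Write $\cH^s$ for the Hausdorff measure, $B(x,\rho)$ for a closed ball, and $\omega(s)=\pi^{s/2}/\Gamma(1+s/2)$. The constants $\kappa_0,\dotsc,\kappa_M$ are positive and $\kappa_c\ge1$.
\begin{description}
\item[(A2)] $\prob_0\le\kappa_0\cH^D$ on $S_0$.
\item[(A3)] $\prob_i\ge\kappa_i^{-1}\cH^{s_i}$ on $S_i$, for $1\le i\le M$.
\item[(A4)] For $1\le i\le M$, $x\in S_i$ and $0<\rho\le\Delta_i$,
\[
\kappa_c^{-1}\omega(s_i)\rho^{s_i}\le\cH^{s_i}(S_i\cap B(x,\rho))\le\kappa_c\,\omega(s_i)\rho^{s_i}.
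\]
\end{description}
We do not use their assumption \textbf{(A5)} on the Minkowski dimension.

\subsection{Clustering risk}

A family $\cX=\{\cX_1,\dotsc,\cX_M\}$ of disjoint sets of observations is called \emph{correct} if there is a permutation $\pi$ such that $G_i\subseteq\cX_{\pi(i)}$ for every $i$. Nothing is required of the outliers. The clustering risk is
\[
\cR_n(\cX)=\prob(\cX\text{ is not correct}).
\]

\section{Single linkage and the OSL algorithm}\label{sec:osl}

For $r\ge0$, join two observations when their distance is at most $r$. The connected components of this graph, called \emph{clusters}, form the single linkage partition $\cY(r)$. These partitions are nested:
\begin{equation}\label{eq:nested}
\text{if $r\le r'$ and $C\in\cY(r)$ meets $C'\in\cY(r')$, then $C\subseteq C'$.}
\end{equation}
Let $0=\rho_0<\dotsb<\rho_{K-1}$ be the radii at which the successive partitions appear, so that $\cY(r)=\cY(\rho_k)$ for $\rho_k\le r<\rho_{k+1}$, with $\rho_K=\infty$.

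Let $\cX(r)=\{\cX_1(r),\dotsc,\cX_M(r)\}$ consist of the $M$ largest clusters of $\cY(r)$, in decreasing order of size. Ties are broken by any fixed rule, and the list is completed with empty sets if there are fewer than $M$ clusters. The OSL algorithm returns $\cX(\rh)$, where
\begin{equation}\label{eq:osl}
\rh=\max\argmax_{\rho\in\{\rho_0,\dotsc,\rho_{K-1}\}}|\cX_M(\rho)|.
\end{equation}

\section{Main results}\label{sec:main}

Set
\[
\theta=1-\frac1{(1-\varepsilon)(1+2\gbar)}
\qquad\text{and}\qquad
\tau_n=M\exp\Big(-\frac{\theta^2}{2}(1-\varepsilon)\gamma_*n\Big).
\]
The condition $\theta>0$ reads $\varepsilon<2\gbar/(1+2\gbar)$, and is therefore weaker than \textbf{(A6)}.

\begin{theorem}\label{thm:oracle}
If $\theta>0$, then for all $n\ge M$,
\begin{equation}\label{eq:oracle}
\cR_n(\cX(\rh))\le\inf_{r>0}\cR_n(\cX(r))+\tau_n .
\end{equation}
In particular, assume {\bf (A1)} and {\bf (A6)}, and put $\eta_0=1-[(1-\varepsilon)(1+\gbar)]^{-1}$ and $\psi(\eta)=(1+\eta)(\log(1+\eta)-1)+1$. Then for all $0<\eta\le\eta_0$,
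\begin{equation}\label{eq:kpr}
\cR_n(\cX(\rh))\le\inf_{r>0}\cR_n(\cX(r))+2M\exp\big(-\psi(\eta)(1-\varepsilon)\gbar n\big).
\end{equation}
\end{theorem}

Inequality~\eqref{eq:kpr} is Theorem~4.1 of KPR, without their additional restriction $\eta\le\eta_1$, where $4\eta_1/(1-\eta_1)=\gamma_*/\gamma^*-1/2$.

\begin{rem}
For equal weights, $\theta>0$ means $\varepsilon<1/(M+1)$, whereas {\bf (A6)} requires $\varepsilon<1/(2M+1)$. The threshold $\theta=0$ is sharp for all weights. If $M\ge2$ and $\theta<0$, then~\eqref{eq:oracle} fails for every remainder that depends only on $n$, $\varepsilon$ and the weights and tends to zero; see Example~1 in Section~\ref{sec:examples}.
\end{rem}

We now turn to the explicit bound, which plays no role in the proof of Theorem~\ref{thm:oracle}. It involves the constants of KPR,
\[
\fa=\frac{\gamma_*\min_{0\le s\le d}\omega(s)}{(1+\gbar)\,\kappa_c\max_{1\le i\le M}\kappa_i}
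\qquad\text{and}\qquad
\fb=\omega(D)\kappa_0,
\]
together with $c=\max(8,\sqrt D)$ and $\Lambda=(2c)^d/\fa$.

\begin{theorem}\label{thm:explicit}
Let $M\ge2$ and assume {\bf (A1)}--{\bf (A4)} and {\bf (A6)}. For $n\ge M$ and $0<r<\min(\min_i\Delta_i,\delta)$, both $\cR_n(\cX(r/2))$ and $\cR_n(\cX(\rh))$ are at most
\begin{equation}\label{eq:explicit}
\Lambda r^{-d}\exp(-c^{-d}\fa nr^d)+n\varepsilon(\fb\varepsilon nr^D)^{\lfloor\delta/r\rfloor}+\tau_n .
\end{equation}
\end{theorem}

\begin{rem}
Theorems~4.2 and~4.3 of KPR state bounds of this form for $\cX(r)$ and $\cX(\rh)$, with a larger last term but with $\fa$ in place of $c^{-d}\fa$. Their Lemma~1 applies to balls of radius $r/4$ the mass bound for balls of radius $r$. Example~2 in Section~\ref{sec:examples} shows that both statements can fail with the constant $\fa$, so some factor is necessary. We do not claim that $c^{-d}$ is the best one. Their oracle inequality is not affected.
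\end{rem}

\section{Proofs}\label{sec:proofs}

Throughout, $u=n/(1+2\gbar)$.

\subsection{A counting lemma}

\begin{lemma}\label{lem:count}
Suppose that $\cY(r)$ has distinct clusters $A_1,\dotsc,A_M$ with $|A_i|>\gamma_iu$ for every $i$. Then $\cX(r)=\{A_1,\dotsc,A_M\}$, and the clusters of $\cX(\rh)$ can be numbered $B_1,\dotsc,B_M$ so that $A_i\subseteq B_i$ for every $i$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof}]
We may assume that $r$ is one of the $\rho_k$. Put $t=\gamma_*u$ and let $U$ be the set of observations outside $A_1,\dotsc,A_M$. For every $i$,
\begin{equation}\label{eq:count}
|U|+|A_i|=n-\sum_{j\ne i}|A_j|\le n-(1-\gamma_i)u=(2\gamma_*-\gamma^*+\gamma_i)u\le2t .
\end{equation}
Since $|A_i|>t$, we get $|U|<t$, so the $A_i$ are the $M$ largest clusters of $\cY(r)$. By~\eqref{eq:osl}, the clusters $B_1,\dotsc,B_M$ of $\cX(\rh)$ then also have more than $t$ points each.

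Each $B_j$ meets some $A_i$, because $|U|<t$. No $A_i$ meets two of the $B_j$: by~\eqref{eq:nested} it would contain both, and so have more than $2t$ points. We can therefore renumber so that $B_i$ meets $A_i$ for every $i$. If $\rh<r$, then $B_i\subseteq A_i$ for every $i$, so $r$ is a maximizer in~\eqref{eq:osl} larger than $\rh$, which is impossible. Hence $r\le\rh$ and $A_i\subseteq B_i$ for every $i$.
\end{proof}

\subsection{Proof of the theorems}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:oracle}}]
Let $\Omega$ be the event that $|G_i|>\gamma_iu$ for every $i$. If $\Omega$ occurs and $\cX(r)$ is correct, Lemma~\ref{lem:count} applies to the clusters $A_i\supseteq G_i$ and shows that $\cX(\rh)$ is correct. Thus $\cR_n(\cX(\rh))\le\cR_n(\cX(r))+\prob(\Omega^c)$ for every $r>0$.

The binomial variable $|G_i|$ has mean $\mu_i=(1-\varepsilon)\gamma_in$, and $\gamma_iu=(1-\theta)\mu_i$. The classical argument of \citet{che52} gives
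\[
\prob(|G_i|\le\gamma_iu)\le e^{\theta(1-\theta)\mu_i}\,\esp e^{-\theta|G_i|}
\le e^{(\theta-\theta^2+e^{-\theta}-1)\mu_i}\le e^{-\theta^2\mu_i/2}.
\]
Summing over $i$ yields $\prob(\Omega^c)\le\tau_n$, which proves~\eqref{eq:oracle}. Inequality~\eqref{eq:kpr} follows because $\gbar\le\gamma_*$, $\eta\le\eta_0<\theta$ and $\psi(\eta)=\int_0^\eta\log(1+x)\,\mathrm dx\le\eta^2/2$.
\end{proof}

The second proof uses the standard covering argument \citep[see][]{mhl09} and the path count from Lemma~2 of KPR.

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:explicit}}]
If $\Omega$ occurs and the groups lie in $M$ distinct clusters of $\cY(r/2)$, then $\cX(r/2)$ and $\cX(\rh)$ are correct by Lemma~\ref{lem:count}. As $\prob(\Omega^c)\le\tau_n$, it remains to bound the probabilities that, at radius $r/2$, a group is split or two groups are joined.

Let $h=r/c$. Then $h\le1$, since $r<\Delta_i\le\sqrt D$. By \textbf{(A3)}, \textbf{(A4)} and the inequality $1-\varepsilon>1/(1+\gbar)$,
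\[
\prob(S_i\cap B(x,\rho))\ge\fa\rho^d\qquad\text{for }x\in S_i,\ 0<\rho\le h .
\]
In each $S_i$ choose a maximal set of centers $z$ at mutual distances greater than $h$. The sets $S_i\cap B(z,h/2)$ are disjoint, so there are at most $\fa^{-1}(2/h)^d=\Lambda r^{-d}$ centers in all. The first term of~\eqref{eq:explicit} thus bounds the probability that some $S_i\cap B(z,h)$ contains no observation. Outside this event, the balls of radius $r/4\ge2h$ centered on $G_i$ cover $S_i$. Since $S_i$ is connected, $G_i$ then lies in one cluster of $\cY(r/2)$.

If two groups are joined, take a path with the fewest edges between two different groups. Its $k$ interior vertices are distinct outliers and $(k+1)r/2\ge\delta$. Hence $k\ge2\delta/r-1>\delta/r$, and so $k\ge m+1$ with $m=\lfloor\delta/r\rfloor$. By \textbf{(A2)}, $\prob(S_0\cap B(x,r/2))\le\varepsilon\fb r^D$ for every $x$. A given sequence of $m+1$ distinct observations is therefore a path of outliers with probability at most $\varepsilon(\varepsilon\fb r^D)^m$. There are at most $n^{m+1}$ such sequences, which gives the second term of~\eqref{eq:explicit}.
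\end{proof}

\subsection{Two examples}\label{sec:examples}

These examples justify the remarks of Section~\ref{sec:main}. Neither is used in the proofs above.

\paragraph{Example 1}
Let $M\ge2$ and $\theta<0$, that is, $\varepsilon+(1-\varepsilon)\gamma^*>2(1-\varepsilon)\gamma_*$. Number the groups so that $\gamma_1=\gamma^*$ and $\gamma_M=\gamma_*$. Take $D=1$, $\ell=1/(4M)$, $S_1=[\ell,3\ell]$ and $S_i=\{4i\ell\}$ for $i\ge2$. Let $\prob_1$ give mass $(1-n^{-2})/2$ to each endpoint of $S_1$ and spread the rest uniformly on $S_1$. Let $\prob_0$ be uniform on $\{0,4\ell\}$. Assumption \textbf{(A1)} holds.

The following statements are true with probability tending to one. The group $G_1$ occupies exactly the two endpoints of $S_1$. The only partition that gives a correct family is $\cY(2\ell)$, and $|\cX_M(2\ell)|\le m$, where $m=\min_{i\ge2}|G_i|$. At radius $\ell$, the observations in $[0,4\ell]$ form two clusters, each of size greater than $m$ by the law of large numbers. The sizes $|G_2|,\dotsc,|G_M|$ are distinct by the central limit theorem, so $M-2$ further clusters have size greater than $m$. Hence $|\cX_M(\ell)|>m$, and OSL does not select $\cY(2\ell)$. We conclude that $\cR_n(\cX(\rh))\to1$, while $\cR_n(\cX(2\ell))\to0$.

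\paragraph{Example 2}
Take $D=M=2$, $\varepsilon=0$ and $(\gamma_1,\gamma_2)=(0.4,0.6)$, so that $\gbar=0.1$. Let $L=1/5$, $Q=[0,L]^2$ and $T=[L,2L]\times[0,w]$ with $w>0$ small. Let $\prob_1$ and $\prob_2$ be uniform on
\[
S_1=Q\cup T\cup\big(Q+(2L,0)\big)\qquad\text{and}\qquad S_2=Q+(3.995L,0),
\]
and let $\prob_0$ be uniform on $S_0$. Then $d=2$ and $\delta=0.995L$, and we take $\kappa_i=\cH^2(S_i)$ for $i=1,2$.

We first check that \textbf{(A4)} holds with $\kappa_c=\pi L/(3.6w)$ when $w$ is small. If $x\in T$ and $10w\le\rho\le0.55L$, then $S_1\cap B(x,\rho)$ contains a rectangle of area $2w\sqrt{\rho^2-w^2}\ge1.98w\rho\ge3.6w\rho^2/L$. In all other cases, $\cH^2(S_i\cap B(x,\rho))/\rho^2$ is bounded below by a positive constant independent of $w$. (For $x\in T$ and $\rho>0.55L$, use that $x$ is within $L/2$ of one of the two squares of $S_1$.) The upper bound in \textbf{(A4)} and the other assumptions of KPR clearly hold.

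Let $p=\prob(T)=0.4wL/\kappa_1$ and $r=0.99L$. Then
\[
\fa r^2=\frac{3.6\,(0.99)^2}{1.1\,\pi}\,p>1.02\,p .
\]
Fix $0<\eta<\min(\eta_0,\eta_1)$, and then fix $w$ so small that $1.02p<\psi(\eta)\gbar$ and $1-p\ge e^{-1.01p}$. The bounds in Theorems~4.2 and~4.3 of KPR, evaluated at $r$, are $O(e^{-\fa nr^2}+e^{-\psi(\eta)\gbar n})=O(e^{-1.02pn})$ as $n\to\infty$.

However, $T$ contains no observation with probability $(1-p)^n$. Conditionally on this event, with probability tending to one, both squares of $S_1$ contain observations and the distance between $G_1$ and $G_2$ is less than $L$. A radius that puts $G_1$ in one cluster is then at least $L$, and so joins $G_1$ to $G_2$. No radius gives a correct family. Both $\cR_n(\cX(r))$ and $\cR_n(\cX(\rh))$ are therefore at least $(1-o(1))e^{-1.01pn}$, which exceeds these bounds for large $n$.

\end{document}
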